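# Mind the accuracy gap: 1-Lipschitz classifiers memorize random labels at every temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

The train loss of a 1-Lipschitz classifier converges to its test loss. We ask whether the accuracy of the cross-entropy minimizer does the same when the temperature is fixed, and show that it need not. We take random labels on a $d$-dimensional torus. For every $d\ge5$ and every temperature, the expected train accuracy stays bounded away from $1/2$ as the sample grows. Its lower limit is at least $1-C/d$ for an absolute constant $C$, although both losses tend to $\log 2$ and the test accuracy is $1/2$. For $d\le2$ the gap closes. The main step is a bound, with a constant independent of the dimension, on all Wasserstein-1 potentials between two samples of the same law. It also shows that every optimal WGAN discriminator separates these samples with expected error $O(1/d)$, whatever their size.

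## 1 Introduction

Béthune et al. [1] argue that the temperature $\tau$ of the loss controls the generalization of 1-Lipschitz classifiers. They prove that the gap between train and test *loss* vanishes at fixed $\tau$. They observe that a small $\tau$ also narrows the gap in *accuracy*, and they use a large one ($\tau=256$) to fit random labels. As $\tau\to0$ their objective becomes that of a WGAN discriminator, which they show can be a poor classifier.

This suggests that a fixed temperature and enough data rule out memorization. The theory does not decide the matter. As noted in [1], the class has infinite VC dimension at zero margin, but that says nothing about the function which the loss selects. We therefore ask:

> At a fixed temperature, does the 1-Lipschitz minimizer stop fitting random labels once the sample is large enough?

From dimension five on, it does not.

**First, in Section 3** we show that on random labels every optimal WGAN discriminator is nearly constant on each class, with two well separated values when $d$ is large.

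**Then, in Section 4** we prove that the cross-entropy minimizer inherits this behaviour at every temperature, and that an accuracy gap persists in every dimension $d\ge5$.

**Finally, in Section 5** we prove that the gap closes when $d\le2$. Dimensions three and four are left open. All proofs are in the appendix.

## 2 Notations and setting

The inputs lie on the torus $\mathbb T=(\mathbb R/\mathbb Z)^d$, embedded in $\mathbb R^{2d}$ by $x\mapsto\frac1{2\pi}(\cos2\pi x_k,\sin2\pi x_k)_{k\le d}$. We write $\mu$ for its uniform law and $\rho(x-x')$ for the ambient Euclidean distance. The functions on $\mathbb T$ that are 1-Lipschitz for $\rho$ form the class $\mathrm{Lip}_1$. They can be approximated uniformly by 1-Lipschitz networks [2]. The letters $C,c$ denote positive absolute constants.

**Definition 1 (Cross-entropy minimizer).** Let $x_1,\dots,x_p$ be i.i.d. with law $\mu$, with independent fair labels $y_i=\pm1$. For $\tau>0$, let $\hat f$ minimize $\sum_i\log(1+e^{-\tau y_if(x_i)})$ over $\mathrm{Lip}_1$. Its train accuracy $\mathrm{Acc}_p$ is the fraction of indices with $\operatorname{sign}\hat f(x_i)=y_i$, where $\operatorname{sign}0=+1$.

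We disregard the event, of probability $2^{1-p}$, that all labels agree. A minimizer then exists, and its values on the sample are unique by strict convexity. We use the extension $\hat f(x)=\min_i(\hat f(x_i)+\rho(x-x_i))$. Any classifier has test accuracy $1/2$ on this task.

**Definition 2 (Potentials).** Let $X_1,\dots,X_n$ (label $+1$) and $Y_1,\dots,Y_n$ (label $-1$) be i.i.d. with law $\mu$. By Kantorovich–Rubinstein duality,
$$W:=\min_\sigma\frac1n\sum_i\rho(X_i-Y_{\sigma(i)})=\max_{f\in\mathrm{Lip}_1}\frac1n\sum_i\big(f(X_i)-f(Y_i)\big),$$
where $\sigma$ ranges over permutations. A maximizer is a *potential*, or optimal WGAN discriminator. It is *centered* if its mean over the $2n$ points is zero.

## 3 WGAN discriminators memorize random labels

A centered potential has mean $W/2$ on one class and $-W/2$ on the other. This alone says little about accuracy: $W$ tends to zero, whereas the Lipschitz constraint allows oscillations of order one. We show that optimality excludes them.

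**Proposition 1. Potentials are almost constant on each class.** For all $d\ge5$ and $n\ge2$, the quantity
$$\Delta=\sup_{f\text{ centered potential}}\ \frac1{2n}\sum_i\Big[\big(f(X_i)-\tfrac W2\big)^2+\big(f(Y_i)+\tfrac W2\big)^2\Big]$$
satisfies $\mathbb E\Delta\le Cn^{-2/d}$. Moreover, $W\ge c\sqrt d\,n^{-1/d}$ with probability at least $1-2^{-d}$.

At most a fraction $16\Delta/W^2$ of the points have margin $yf(x)<W/4$. This gives the following.

**Corollary 1. Optimal discriminators separate two samples of one law.** For all $d\ge5$ and $n\ge2$, the largest train error among centered potentials has expectation at most $C/d$.

Thus the classifier that is nearly useless on the separable example of [1, Proposition 3] fits pure noise almost perfectly in high dimension.

## 4 Cross-entropy minimizers memorize at every temperature

### 4.1 The accuracy gap does not close

**Proposition 2. Almost all labels are fitted, with a margin.** For every $d\ge5$ and $\tau>0$,
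$$\liminf_{p\to\infty}\ \mathbb E\,\frac1p\#\big\{i:\ y_i\hat f(x_i)\ge c\sqrt d\,p^{-1/d}\big\}\ \ge\ 1-\frac Cd.$$
Meanwhile, the train and test losses of $\hat f$ tend to $\log2$ in probability.

The margin is a certified robustness radius, of the order of the distance between nearest neighbours. Proposition 2 is informative only for large $d$. A separate argument covers every $d\ge5$.

**Proposition 3. Train accuracy is not a proxy of test accuracy.** For every $d\ge5$ there is $c_d>0$ such that, for every $\tau>0$,
$$\liminf_{p\to\infty}\mathbb E\,\mathrm{Acc}_p\ge\tfrac12+c_d .$$

### 4.2 Understanding why a small $\tau$ does not help

The loss can be written
$$\log(1+e^{-\tau yf})=\log2-\tfrac\tau2\,yf+\log\cosh\tfrac{\tau f}2. \tag{1}$$
It is the Wasserstein loss plus a penalty on the size of $f$. By Proposition 1, the Wasserstein term is optimized by a function of size $p^{-1/d}$, for which the penalty is of lower order. At fixed $\tau$ the penalty merely selects the additive constant, and it places the threshold between the two classes.

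## 5 Memorization disappears in low dimension

**Proposition 4. The gap closes on the circle and on the 2-torus.** If $d\le2$ and $\tau>0$, then $\mathrm{Acc}_p\to1/2$ in probability.

Here $|\hat f|$ is typically much larger than the distance between neighbours, so neighbours receive the same prediction whatever their labels.

## 6 Related work

| Random labels, fixed $\tau$, $p\to\infty$ | $d\le2$ | $d=3,4$ | $d\ge5$ |
|---|---|---|---|
| Loss gap | vanishes [1] | vanishes [1] | vanishes [1] |
| Expected accuracy gap | vanishes (Prop. 4) | open | at least $\max(c_d,\frac12-\frac Cd)$ (Props. 2, 3) |

**Generalization bounds** for Lipschitz classifiers [1, 3, 4] require a margin, and are vacuous at the scale $p^{-1/d}$. Random labels were popularized as a test in [5]. Arora et al. [6] showed that the empirical Wasserstein distance fails to generalize for samples of size polynomial in the dimension. Our samples are arbitrarily large in a fixed dimension.

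**Empirical potentials** are best understood for the quadratic cost with one continuous marginal. For $d\ge5$, González-Sanz, Mordant and Sheng [7] obtain the sharp rate up to logarithms. Feng [8] bounds the dual weights on the torus without logarithms, with constants depending on $d$. These are the closest results to Proposition 1. They use strong convexity of the population potential or the Laplacian of the Laguerre cells. Here the cost is linear, both marginals are discrete and potentials are not unique. Corollary 1 also needs a constant independent of $d$. Dimension four is likewise critical for random-field surfaces [9].

**Borrowed tools.** The description of extreme dual prices by marginal costs is classical [10]. So is the link between exchange inequalities and tree metrics [11]. Lemma 3 is a relative of convex rounding [12]. We also use the multiscale Poincaré inequality [13] and concentration of maps into trees [14]. Proposition 4 plays the Ajtai–Komlós–Tusnády bound [15] against a smaller upper bound, in the spirit of [16].

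## 7 Conclusions

Consistency of the loss does not imply consistency of the accuracy, even for the exact minimizer on uniform inputs. In high dimension the accuracy gap on random labels is nearly as large as possible, and no fixed temperature removes it.

## 8 Perspectives

We conjecture that the gap also closes for $d=3,4$. Our results concern exact minimizers over $\mathrm{Lip}_1$ and uniform inputs on a torus. Other input laws, and networks of limited size trained by gradient descent, remain to be studied.

## A Proofs of Section 3

The idea is as follows. If a potential had a slope over a large cube, translating the points of that cube would lower the matching cost. No fixed translation lowers the cost on average, and there are too few translations for one to lower it much by chance.

### A.1 Conventions and multiscale inequalities

Dilate the torus to side $L=n^{1/d}$. In flat coordinates $z\in[-L/2,L/2]^d$ we have $\rho(z)^2=(L/\pi)^2\sum_k\sin^2(\pi z_k/L)$. Thus $\frac2\pi|z|\le\rho(z)\le|z|$ and $\nabla^2(\rho^2)\le2I$, which give
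$$\mathrm{vol}\{\rho<s\}\le(Cs/\sqrt d)^d,\qquad \rho(z+w)\le\rho(z)+\nabla\rho(z)\cdot w+\frac{|w|^2}{2\rho(z)}. \tag{2}$$
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and $\|Z\|_*=(\mathbb EZ^2)^{1/2}$. In this appendix, $a\lesssim b$ means $a\le Cd^Cb$.

Let $H\ge3$ be an absolute constant, chosen at the end of A.3. Until then no constant depends on it. If $L\ge H$, choose the integer $J$ with $h=2^{-J}L\in[H,2H)$. Otherwise put $J=0$ and $h=L$.

For $0\le k\le J$, let $\Pi_k$ average over the dyadic cubes of side $R_k=2^kh$. On each such cube $Q$, put $m_k^X=|Q|^{-1}\#\{i:X_i\in Q\}$, and define $m_k^Y$ likewise. Set
$$e_k=\|m_k^X-1\|+\|m_k^Y-1\|,\qquad \Xi=\sqrt d\sum_{k<J}R_{k+1}e_k,\qquad N_j(f)=h+\sum_{k\le j}R_k\|\Pi_k\nabla f\|.$$
Then $\|e_k\|_*\le2R_k^{-d/2}$ and $\|\Xi\|_*\le C$. Also $N_k\le2^{k-j+1}N_j$ for $k\ge j$.

**Lemma 1.** Let $f\in\mathrm{Lip}_1$ and $g=f-\Pi_jf$. Then $\|g\|\le N_j(f)$. On either sample, the empirical $L^2$ norm of $\Pi_0g$ is at most $N_j(f)+\Xi$, and that of $g$ is at most $N_j(f)+\Xi+\sqrt d\,h$.

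*Proof.* On each cube of side $R_j$, solve $-\operatorname{div}\nabla w=g$ with Neumann conditions. Cosine series give $\|\nabla^2w\|=\|g\|$ and $\|\nabla w\|\le R_j\|g\|/\pi$. Now
$$\|g\|^2=\langle\nabla f,\nabla w-\Pi_0\nabla w\rangle+\sum_{k<j}\langle\Pi_k\nabla f,(\Pi_k-\Pi_{k+1})\nabla w\rangle+\langle\Pi_j\nabla f,\nabla w\rangle.$$
A cube of side $R$ has Poincaré constant $R/\pi$, so the right side is at most $N_j(f)\|g\|$.

Next, $|\Pi_kg-\Pi_{k+1}g|\le\sqrt dR_{k+1}$ and $\Pi_jg=0$. Hence, for either sample,
$$\langle(\Pi_0g)^2,m_0-1\rangle=\sum_{k<j}\langle(\Pi_kg)^2-(\Pi_{k+1}g)^2,m_k-1\rangle\le2\|g\|\,\Xi.$$
Finally, $|g-\Pi_0g|\le\sqrt d\,h$. ∎

### A.2 Moving one or two points

Let $D(x)$ be the matching cost $nW$ when $X_1$ is replaced by $x$. Let $K(x,z)$ be the cost when $(X_1,X_2)$ is replaced by $(x,z)$. Both are 1-Lipschitz in each variable, and $K$ is symmetric.

**Lemma 2.** The following hold for arbitrary positions of the points.

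1. $D$ is a potential, and every potential $f$ satisfies $f(x)-f(X_1)\le D(x)-D(X_1)$.
2. $G(x,z)=K(x,x)+K(z,z)-2K(x,z)$ is the distance between the images of $x$ and $z$ under a 2-Lipschitz map into a real tree.
3. Whenever the four gradients exist, $\nabla_1K(x,z)=\nabla_1K(x,o)$ or $\nabla_1K(z,x)=\nabla_1K(z,o)$.

*Proof.* (1) The inequality is weak duality for the modified sample.

Let $\sigma$ be optimal, and let $b_k$ be the cost of matching $X_2,\dots,X_n$ to the $Y$'s other than $Y_k$. Then $D(Y_k)\le b_k$. To see that $D$ is a potential, it therefore suffices to prove $D(X_i)=\rho(X_i-Y_{\sigma(i)})+b_{\sigma(i)}$ for all $i$. This is clear for $i=1$.

For $i\ne1$, compare $\sigma$ with an optimal integer plan in which $X_1$ is deleted and $X_i$ has mass two. Their difference decomposes into alternating cycles and one simple alternating path from $X_i$ to $X_1$. Since $\sigma$ is optimal, undoing the cycles does not increase the cost. The path leaves $X_i$ by an added edge and never returns. So the edge $(X_i,Y_{\sigma(i)})$ survives, as required.

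(2) Superimpose optimal matchings for $K(a,b)$ and $K(a',b')$. The alternating path from $a$ ends at $a'$ or at $b'$. Switching along it gives
$$K(a,b)+K(a',b')\ge\min\{K(a,a')+K(b,b'),\ K(a,b')+K(b,a')\}. \tag{3}$$
By symmetry, the minimum of these three sums is attained at least twice. This is the four-point condition for $G$, which characterizes pseudometrics induced by real trees [17]. Also $G(x,z)\le2\rho(x-z)$.

(3) By (3), $K(z,z)+K(x',o)\ge K(x',z)+K(z,o)$ for all $x'$. If equality holds at $x'=x$, then $x$ maximizes $K(\cdot,z)-K(\cdot,o)$, and the first alternative holds.

Otherwise $K(z,z')+K(x,o)>K(z,x)+K(z',o)$ for $z'$ near $z$. The two smallest sums agree, so $K(z',x)-K(z',o)=K(z,x)-K(z,o)$ for these $z'$. This gives the second alternative. ∎

Let $\mathcal V_j$ be the set of vector fields $v$ with $|v|\le1$ that are constant on the cubes of side $R_j$. Put $x^v=x+v(x)$. Let $W^v,D^v,K^v$ refer to the samples $(X_i^v)$ and $(Y_i)$. Let $u_i$ be the gradient of $nW^v$ in the point $X_i^v$. Almost surely $u_i=\nabla\rho(X_i^v-Y_{\sigma(i)})$ for an optimal $\sigma$, and $|u_i|\le1$.

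**Lemma 3.** $\mathbb EW^v\ge\mathbb EW$.

*Proof.* Let $\nu$ be the law of $X_1^v$. Let $\Phi(s)$ be the mean cost when the $X_i$ have law $\mu+s(\nu-\mu)$. Translation invariance gives $\Phi'(0)=0$. Moreover,
$$\Phi''(s)=n(n-1)\,\mathbb E\iint K\,d(\nu-\mu)^{\otimes2}=-\tfrac{n(n-1)}2\,\mathbb E\iint G\,d(\nu-\mu)^{\otimes2}.$$
On a finite set, a tree metric is a nonnegative combination of kernels $(1_S(x)-1_S(z))^2$. By continuity of $G$, it follows that $\Phi''\ge0$. ∎

**Lemma 4.** For $v\in\mathcal V_j$ and any bounded deterministic vector field $w$,
$$\mathbb E\Big(\frac1n\sum_iw(X_i)\cdot u_i-\int w(x)\cdot\nabla D^v(x^v)\,d\mu\Big)^2\le\frac{\|w\|^2}n.$$

*Proof.* Put $\xi_i=w(X_i)\cdot u_i$, and let $a_i$ be its average over $X_i$ alone. The integral in the statement is $a_1$. Condition on all points except $X_1,X_2$, and set
$$k(x,z)=w(x)\cdot\nabla_1K^v(x^v,z^v),\qquad\alpha(x)=\int k(x,z)\,d\mu(z),\qquad\beta(z)=\int k(x,z)\,d\mu(x).$$
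Then $\xi_1=k(X_1,X_2)$ and $a_1=\beta(X_2)$, and symmetrically for the index 2.

By Lemma 2(3), $(k(x,z)-k(x,o))(k(z,x)-k(z,o))=0$ almost everywhere. Integrating in $x,z,o$ yields $\iint k(x,z)k(z,x)=2\langle\alpha,\beta\rangle-\|\beta\|^2$. The conditional mean of $(\xi_1-a_1)(\xi_2-a_2)$ is therefore $-\mathrm{Var}_\mu\beta$, and so
$$\mathbb E(\xi_1-a_1)(\xi_2-a_2)=-\tfrac12\mathbb E(a_1-a_2)^2.$$
With bars denoting averages over $i$, exchangeability gives
$$\mathbb E(\bar\xi-\bar a)^2=\tfrac1n\mathbb E(\xi_1-a_1)^2-\tfrac{n-1}{2n}\mathbb E(a_1-a_2)^2,\qquad\mathbb E(a_1-\bar a)^2=\tfrac{n-1}{2n}\mathbb E(a_1-a_2)^2.$$
It also shows that $\bar\xi-\bar a$ and $a_1-\bar a$ are orthogonal. We obtain the exact identity $\mathbb E(\bar\xi-a_1)^2=\frac1n\mathbb E(\xi_1-a_1)^2$, whose right side is at most $\|w\|^2/n$. ∎

### A.3 The potential $D$ is flat

We prove that
$$\|N_J(D)\|_*\le2h. \tag{4}$$
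This is trivial if $L<H$, so assume $L\ge H$. Define the finite quantities
$$\Psi_k=\sup_{v\in\mathcal V_k}\big(\mathbb EW-W^v-\|v\|^2\big)_+,\qquad\psi_k=\mathbb E\Psi_k,\qquad\Theta=\sum_{k\le J}R_k\big(\sqrt{\psi_k}+R_k^{-d/2}\big).$$

**Step 1: for each fixed $v\in\mathcal V_j$,**
$$\|N_j(D^v)-h\|_*\lesssim\Theta+R_j\|v\|. \tag{5}$$

Fix $k\le j$ and put $\kappa=\rho^{-1}1_{\{\rho<1\}}$. By (2), the Lebesgue integrals of $\kappa$ and $\kappa^2$ are at most $C$. On each cube $Q$ of side $R_k$, set
$$A=\frac1{|Q|}\sum_{X_i\in Q}u_i,\qquad\omega=\frac1{|Q|}\sum_{X_i\in Q}\Big(1+\sum_l\kappa(X_i^v-Y_l)\Big).$$
Then $|A|\le\omega$ and $b:=1+\mathbb E\omega\le C$. In the double sum, only terms sharing an index are correlated, so its variance is at most $|Q|(\int\kappa^2+2(\int\kappa)^2)$. Hence $\mathrm{Var}\,\omega\le CR_k^{-d}$. Both $(\omega-b)_+$ and its square therefore have mean at most $CR_k^{-d}$.

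Keep the optimal matching for $v$ and apply (2). For every $v'\in\mathcal V_k$,
$$W^{v'}\le W^v+\langle A,v'-v\rangle+\langle\omega,|v'-v|^2\rangle. \tag{6}$$
At the base field $0$, translation invariance gives $\mathbb EA=0$. Using (6) from that base field, we get $\mathbb EW^v\le\mathbb EW+C\|v\|^2$.

Let $\hat A$ be the pointwise projection of $A$ on the ball of radius $b$. Then $|A-\hat A|\le(\omega-b)_+$ and $A\cdot\hat A\ge|\hat A|^2$. Taking $v'=-\hat A/(8b)$ in (6) gives
$$\mathbb EW-\Psi_k\le W^{v'}+\|v'\|^2\le W^v-c\|\hat A\|^2+C\|v\|^2+5\int(\omega-b)_+\,d\mu.$$
Taking expectations, $\mathbb E\|A\|^2\le C(\psi_k+\|v\|^2+R_k^{-d})$.

The vector fields constant on the cubes of side $R_k$ form a space of dimension $dn/R_k^d$. Summing Lemma 4 over an orthonormal basis of it gives
$$\mathbb E\big\|A-\Pi_k[\nabla D^v(x^v)]\big\|^2\le dR_k^{-d}.$$
Translating $Q$ by $v$ changes the average of $\nabla D^v$ over $Q$ by at most $2\sqrt d|v|/R_k$. Therefore $\mathbb E\|\Pi_k\nabla D^v\|^2\lesssim\psi_k+\|v\|^2+R_k^{-d}$. Minkowski's inequality proves (5).

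**Step 2: with $R=R_j$,**
$$\psi_j\lesssim(h+\Theta)R^{-d/2}\log R+R^{2-d}\log R. \tag{7}$$

Fix $v\in\mathcal V_j$ and put $\lambda=h+\Theta+R\|v\|$. Let $\mathcal F$ be the deterministic class of $f\in\mathrm{Lip}_1$ with $N_j(f)\le4\|N_j(D^v)\|_*$. It contains $D^v$ with probability at least $15/16$. By (5), $N_j\lesssim\lambda$ on $\mathcal F$. Define
$$Z=\sup_{f\in\mathcal F}\frac1n\sum_i\big[f(X_i^v)-\Pi_jf(X_i)-f(Y_i)+\Pi_jf(Y_i)\big].$$
The contribution of $\Pi_jf$ is, up to sign, $\sum_{j\le k<J}\langle m_k^X-m_k^Y,(\Pi_k-\Pi_{k+1})f\rangle$. By Lemma 1 its modulus is $\lesssim\lambda S$, where $S=\sum_{k\ge j}2^{k-j}e_k$ satisfies $\|S\|_*\lesssim R^{-d/2}$. Since $D^v$ is a potential,
$$Z-W^v\lesssim\lambda S\ \text{ always},\qquad W^v-Z\lesssim\lambda S\ \text{ if }D^v\in\mathcal F. \tag{8}$$

We use the following form of Talagrand's inequality [18, Theorem 1.4]. Let $Z'=\sup_g\sum_ig(\zeta_i)$, where the $\zeta_i$ are independent and $g$ ranges over a separable class with $|g|\le u$. Let $V=\mathbb E\sup_g\sum_ig(\zeta_i)^2$. Then $|Z'-\mathbb EZ'|\le C(\sqrt{Vs}+us)$ except with probability $Ce^{-s}$.

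For $Z'=nZ$ we have $u\lesssim R$, and $V\lesssim n\lambda^2$ by Lemma 1. So, except with probability $Ce^{-s}$,
$$|Z-\mathbb EZ|\lesssim\lambda\sqrt{s/n}+Rs/n. \tag{9}$$

By weak duality, resampling one point lowers $nW^v$ by at most the absolute difference of $D^v$ between its old and new positions. The one-sided Efron–Stein inequality and Lemma 1 give
$$\mathrm{Var}\,W^v\lesssim n^{-1}\|N_J(D^v)\|_*^2\lesssim L^{-d}(L/R)^2\lambda^2\le\lambda^2R^{-d}.$$
Consequently, with positive probability, the following all hold:

- $D^v\in\mathcal F$;
- $S\lesssim R^{-d/2}$;
- $|W^v-\mathbb EW^v|\lesssim\lambda R^{-d/2}$;
- inequality (9), with $s=C$.

On this event, (8) and Lemma 3 yield the deterministic bound
$$\mathbb EW-\mathbb EZ\lesssim\lambda R^{-d/2}. \tag{10}$$

Now take a net $\mathcal N\subset\mathcal V_j$ of mesh $R^{-d}$ in the supremum norm, with $\log|\mathcal N|\lesssim nR^{-d}\log R$. Let $s^*$ be the least $s\ge1$ for which (9) holds for all $v\in\mathcal N$. A union bound gives $\mathbb Es^*\lesssim nR^{-d}\log R$. Thus $T=S+R^{-d/2}+\sqrt{s^*/n}$ satisfies $\mathbb ET^2\lesssim R^{-d}\log R$. By (8)–(10), for all $v\in\mathcal N$,
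$$\mathbb EW-W^v\lesssim(h+\Theta+R\|v\|)\,T+RT^2.$$
This extends to $\mathcal V_j$, because $W^v$ is 1-Lipschitz in $v$ for the supremum norm. Subtracting $\|v\|^2$ and maximizing gives $\Psi_j\lesssim(h+\Theta)T+R^2T^2$, which proves (7).

**Step 3: conclusion.** For $d\ge5$ we have $1-d/4\le-d/20$. Hence (7) gives
$$\Theta\lesssim\sqrt{h+\Theta}\,\sum_jR_j^{1-d/4}\log R_j\lesssim h^{-d/40}\sqrt{h+\Theta}.$$
As $H\to\infty$, any factor $Cd^CH^{-d/40}$ tends to zero uniformly in $d\ge5$. For a large absolute $H$ we first get $\Theta\le h$, and then $\Theta\lesssim h^{1/2-d/40}$. Increasing $H$ if needed, (5) with $v=0$ and $j=J$ gives (4).

### A.4 Proof of Proposition 1

It remains to pass from averages over the torus to values at the sample points.

Let $x,z$ be independent and uniform in a cube of side $h$, with $K$ fixed. We claim that $\mathbb E_{x,z}G(x,z)^2\le Ch^2$. In the tree of Lemma 2, choose a point $m$ minimizing the mean distance to the image of $x$. Each branch at $m$ then has probability at most $1/2$. Let $r(x)$ be the distance from the image of $x$ to $m$.

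Give the branches independent fair signs, and let $F(x)=\pm r(x)$ accordingly. This function is 2-Lipschitz, so Poincaré's inequality gives $\mathbb E_{x,z}(F(x)-F(z))^2\le Ch^2$. Averaging over the signs and keeping only pairs in different branches, the left side is at least $\mathbb E_xr(x)^2$. The claim follows from $G(x,z)\le r(x)+r(z)$.

The function $K$ is independent of $X_2$. With $z$ uniform in the cube of $X_2$,
$$D(X_2)-\Pi_0D(X_2)=\tfrac12\mathbb E_z\big[G(X_2,z)+K(X_2,X_2)-K(z,z)\big].$$
This has second moment at most $Ch^2\le C$, by the claim and Poincaré's inequality for $z\mapsto K(z,z)$.

By Lemma 1, (4) and exchangeability of $X_2,\dots,X_n$, the variable $\Pi_0D(X_2)-\int D\,d\mu$ has second moment at most $C$. So does $D(X_1)-\int D\,d\mu$, because $X_1$ is independent of $D$. Therefore $\mathbb E(D(X_2)-D(X_1))^2\le C$.

Define $D_i$ like $D$, moving $X_i$ instead of $X_1$. By Lemma 2(1), the empirical variance of any potential $f$ on the first sample is
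$$\frac1{n^2}\sum_{i\ne l}\big(f(X_l)-f(X_i)\big)_+^2\le\frac1{n^2}\sum_{i\ne l}\big(D_i(X_l)-D_i(X_i)\big)^2.$$
The second sample is symmetric, so $\mathbb E\Delta\le C$.

Finally, by (2), a given $X_i$ has some $Y_l$ within distance $2c\sqrt d$ with probability at most $2^{-d-1}$, for small $c$. By Markov's inequality, this happens for at most half of the indices, except with probability $2^{-d}$. Then $W\ge c\sqrt d$. Undoing the dilation finishes the proof. ∎

## B Proofs of Section 4

We write $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle_p$ for the empirical $L^2$ norm and inner product on $x_1,\dots,x_p$. Limits are taken as $p\to\infty$, with $d$ and $\tau$ fixed.

**Lemma 5.** In every dimension, $\|\hat f\|_\infty\to0$ in probability. In particular, both losses tend to $\log2$.

*Proof.* Compare $\hat f$ with $0$ in (1). The empirical mean of $\log\cosh(\tau\hat f/2)$ is at most $\frac\tau2\langle y,\hat f\rangle_p$. This is $o_P(1)(1+|\hat f(0)|)$, by the uniform law of large numbers on the compact class $\{g\in\mathrm{Lip}_1:g(0)=0\}$.

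Since $\log\cosh$ grows linearly, $\hat f(0)=O_P(1)$. So that empirical mean tends to zero. For each $\delta>0$, with probability tending to one, every ball of radius $\delta$ contains a fraction of the sample bounded below. The Lipschitz bound then forces $\|\hat f\|_\infty\le2\delta$. ∎

### B.1 Proof of Proposition 2

Put $r=p^{-1/d}$ and condition on the labels. Let $n$ be the size of the smaller class, and keep the first $n$ points of each class. Let $f^0$ be the centered version of their potential $D$, and let $a=W/2$.

For $d\ge3$, the Wasserstein-1 distance from the empirical measure of $n$ points to $\mu$ has mean at most $C_dn^{-1/d}$ [19]. With Proposition 1 and (4), this gives $a=O_P(r)$ and $\int(f^0)^2d\mu=O_P(r^2)$. The $p-2n=O_P(\sqrt p)$ remaining points are independent of $f^0$. Hence
$$\|f^0-ay\|_p^2\le\Delta+o_P(r^2),\qquad\|f^0\|_p=O_P(r).$$

By (1), Lemma 5 and optimality of $\hat f$,
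$$(1-o_P(1))\|\hat f\|_p^2\le\|f^0\|_p^2+\tfrac4\tau\langle y,\hat f-f^0\rangle_p. \tag{11}$$
The kept points contribute a nonpositive amount to the inner product, since $f^0$ is a potential. By Cauchy–Schwarz, the others contribute at most $O_P(p^{-1/4})\|\hat f-f^0\|_p$. As $d\ge5$, we have $p^{-1/4}=o(r)$.

Thus (11) gives $\|\hat f\|_p^2\le\|f^0\|_p^2+o_P(r^2)$. It also gives $\langle y,f^0-\hat f\rangle_p\le\frac\tau4\|f^0\|_p^2=O_P(r^2)$. Expanding the square,
$$\|\hat f-ay\|_p^2\le\|f^0-ay\|_p^2+o_P(r^2)\le\Delta+o_P(r^2). \tag{12}$$
The fraction of points with $y_i\hat f(x_i)<a/2$ is at most $\min\{1,\,4(\Delta+o_P(r^2))/a^2\}$. Proposition 1 concludes the proof. ∎

Since $|\hat f|$ is 1-Lipschitz, (12) and [19] also give the following bound, whose constant does not depend on $\tau$:
$$\limsup_p\ \mathbb P\Big(\int|\hat f|\,d\mu>ur\Big)\le C_d/u\qquad(u>0). \tag{13}$$

### B.2 Proof of Proposition 3

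Dilate the torus to volume $p$. The loss becomes $\ell(s)=\log(1+e^{-ts})$, with $t=\tau p^{-1/d}\to0$. For a labelled set $\zeta$, let $U_\zeta$ and $\underline U_\zeta$ be the largest and smallest 1-Lipschitz extensions of the minimizing values. Write $\zeta+x^\pm$ for $\zeta$ with $(x,\pm1)$ added.

**Lemma 6.** We have $U_{\zeta+x^-}(x)\le\underline U_\zeta(x)$. With $b=U_{\zeta+x^+}(x)-U_\zeta(x)$, we have everywhere
$$U_\zeta\le U_{\zeta+x^+}\le U_\zeta+b.$$

*Proof.* Put $f=U_\zeta$ and $f'=U_{\zeta+x^+}$. If $b<0$, then $f$ has a smaller loss than $f'$ on $\zeta+x^+$. So $b\ge0$, and the first claim is symmetric.

Consider the pairs $(f'\vee f,\ f'\wedge f)$ and $(f'\wedge(f+b),\ (f'-b)\vee f)$. In each pair, the first function equals $f'$ at $x$. By convexity, the two losses on $\zeta$ sum to at most those of $f'$ and $f$. The second function cannot beat $f$ on $\zeta$, so the first is a minimizer for $\zeta+x^+$. Uniqueness gives $f\le f'\le f+b$ on the sample, and these inequalities pass to the largest extensions. ∎

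Call $x$ *pivotal* for $\zeta$ if $U_{\zeta+x^-}(x)<0\le U_{\zeta+x^+}(x)$, that is, if either label at $x$ would be fitted. In the cube $B=[0,1]^d$, let $\mathrm{piv}(\zeta)$ be the volume of the pivotal points and $\alpha(\zeta)$ the volume of $\{U_\zeta<0\}$. For an i.i.d. sample $\zeta$ of size $p-1$, Lemma 6 and translation invariance give
$$\gamma:=\mathbb E\,\mathrm{piv}(\zeta)=2\,\mathbb E\,\mathrm{Acc}_p-1+o(1).$$
We bound $\gamma$ from below, and may assume $\gamma\le1/4$. A point that is not pivotal has $U_\zeta<0$ or $\underline U_\zeta\ge0$. Level sets of these functions are null, so label symmetry gives $2\mathbb E\alpha(\zeta)\ge1-\gamma$. Hence $\mathbb P(\alpha(\zeta)\ge1/4)\ge1/6$.

**Enough positive points make all of $B$ positive.** Put $\delta=\sqrt d$ and $s=6\delta+2\Lambda$. Call a sample $\eta$ *good* if $U_\eta\ge-\Lambda-\rho/2$ everywhere and $\eta$ has at most $N$ points in $\{\rho\le s\}$.

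If the first condition fails at $x$, put $u=|U_\eta(x)|$. Then $|U_\eta|\ge u/2$ on a ball of radius $u/2$ inside $\{\rho\le5u/2\}$. So the Hardy–Littlewood maximal function of $U_\eta$ at the origin is at least $\Lambda/C_d$. By the weak $(1,1)$ inequality, translation invariance and (13), we can choose $\Lambda$ and $N$ depending only on $d$ so that an i.i.d. sample of size $p-O(1)$ is good with probability at least $0.99$ for large $p$.

Add $q=\lceil4Ns\rceil$ positive points in $B$ to a good sample, and let $U$ be the new minimizer. We claim that $U\ge0$ on $B$. Otherwise $U<\delta$ on $B$, and we replace $U$ by $U\vee(3\delta-\rho)$. The loss of each new point drops by at least $\ell(\delta)-\ell(2\delta)\ge t/3$, for large $p$. Since $U\ge U_\eta$, at most $N$ old values change, each by at most $s$. Their loss rises by at most $Nst<qt/3$, a contradiction.

**Adding them one at a time meets a pivotal point.** Let $\eta$ be an i.i.d. sample of size $p-1-q$. Independently, take $z_1,\dots,z_q$ uniform in $B$ and $w_1,\dots,w_q$ uniform on the torus. Put
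$$\zeta_k=\eta+z_1^++\dots+z_k^++w_{k+1}^++\dots+w_q^+.$$
As an unordered set, $\zeta_k$ has density at most $C_q(\#\text{ points in }B)^k$ with respect to the law of $\zeta$. By Cauchy–Schwarz, $\mathbb E\,\mathrm{piv}(\zeta_k)\le C_q\sqrt\gamma$. For $k=0$ the density tends to one in probability.

Let $E_k$ be the event that $\eta$ is good and $\alpha(\zeta_k)\ge2^{-k-2}$. For large $p$, we have shown $\mathbb P(E_0)\ge1/8$ and $\mathbb P(E_q)=0$.

On $E_k$, write $U=U_{\zeta_k}$. Consider the points $z\in B$ such that $U(z)<0$ and $\{x\in B:U(x)\le U(z)\}$ has volume at least $2^{-k-3}$. They fill a volume of at least $2^{-k-3}$.

Suppose that $z=z_{k+1}$ is such a point and is not pivotal. Then $U_{\zeta_k+z^+}(z)<0$. By Lemma 6, $U_{\zeta_k+z^+}<0$ wherever $U\le U(z)$. Removing $w_{k+1}^+$ only lowers the minimizer, so $E_{k+1}$ holds. Therefore
$$\mathbb P(E_{k+1})\ge2^{-k-3}\,\mathbb P(E_k)-C_q\sqrt\gamma.$$
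Iterating up to $k=q-1$ bounds $\gamma$ below by a positive constant that depends only on $q$, hence only on $d$. ∎

## C Proof of Section 5

Dilate the torus to volume $p$ again, and write $f=\hat f$. Put $\chi(\Lambda)=\sqrt\Lambda$ if $d=1$ and $\chi(\Lambda)=\sqrt{\log\Lambda}$ if $d=2$. We first show that
$$\mathbb E\,\mu\{|f|\le\Lambda\}\to0\quad\text{for every }\Lambda. \tag{14}$$
Suppose not. Along a subsequence, these expectations converge for every integer $\Lambda$, and their limits increase to some $\theta>0$. Fix $\varepsilon<\theta/4$, and an integer $\Lambda_0$ whose limit exceeds $\theta-\varepsilon$. Let $\Lambda\ge4\Lambda_0$ be a large integer, and let $f_\Lambda$ be $f$ clipped to $[-\Lambda,\Lambda]$.

**Lower bound.** Cut the torus into equal cubes of side asymptotic to $\Lambda/8$. For each cube $Q$, let $\varphi_Q$ maximize $\sum_iy_i\varphi(x_i)$ among $\frac12$-Lipschitz functions vanishing outside $Q$. For large $\Lambda$ and then large $p$, this maximum exceeds $c_\theta|Q|\chi(\Lambda)$ with probability at least $1-\theta/2$, for the following reasons.

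- For $d=1$, the maximum is comparable to $\min_a\int_Q|S-a|$, where $S$ is the running sum of the labels. Donsker's theorem applies.
- For $d=2$, two uniform samples of size $m$ in the unit square have matching cost at least $c\sqrt{m\log m}$, with probability tending to one [15]. Apply this to equally many points of each label in the concentric square of half the side. Normalize the resulting potential to vanish at the centre, and extend it to a $C$-Lipschitz function vanishing outside $Q$. Surplus points, and the independent labels outside the inner square, contribute only $O_P(|Q|)$.

Let $\varphi$ be the sum of the $\varphi_Q$ over the cubes that meet $\{|f|\le\Lambda_0\}$. It is 1-Lipschitz, and $|\varphi|\le(\Lambda-|f|)_+$. These two facts imply $f-f_\Lambda+\varphi\in\mathrm{Lip}_1$. Differentiating (1) along the segment from $f$ to this function gives
$$\langle y,\varphi-f_\Lambda\rangle_p\le\langle\tanh(tf/2),\varphi-f_\Lambda\rangle_p.$$
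The right side tends to zero in mean, by Lemma 5. Hence
$$\liminf_p\mathbb E\langle y,f_\Lambda\rangle_p\ge\tfrac\theta4\,c_\theta\,\chi(\Lambda). \tag{15}$$

**Upper bound.** The function $g=f_\Lambda-f_{\Lambda_0}$ is 1-Lipschitz and bounded by $\Lambda$, and $\limsup_p\mathbb E\|\nabla g\|^2\le\varepsilon$. Let $P_s$ be the heat semigroup, and put $\nu=\frac1p\sum_iy_i\delta_{x_i}$ and $T=\Lambda/\sqrt\varepsilon$. Then
$$\langle y,g\rangle_p\le C+\|\nabla g\|\,\|(P_1-P_{T^2})\nu\|_{\dot H^{-1}}+\Lambda\|P_{T^2}\nu\|.$$
Each Fourier coefficient of $\nu$ has second moment $1/p$. For large $p$, the two norms involving $\nu$ therefore have second moments at most $C\chi(T)^2$ and $CT^{-d}$. Consequently
$$\limsup_p\mathbb E\langle y,f_\Lambda\rangle_p\le\Lambda_0+C+C\varepsilon^{1/4}\chi(\Lambda).$$
For small $\varepsilon$ and then large $\Lambda$, this contradicts (15). So (14) holds.

Finally, cut the torus into cubes of side asymptotic to a fixed $R$. By (14), the cubes on which $f$ vanishes somewhere form a fraction $o_P(1)$. They contain a fraction $o_P(1)$ of the sample, because the counts have bounded second moments. On every other cube the prediction is constant. Thus
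$$|2\,\mathrm{Acc}_p-1|\le\frac1p\sum_Q\Big|\sum_{x_i\in Q}y_i\Big|+o_P(1).$$
The first term has mean at most $CR^{-d/2}$. Letting $R\to\infty$ proves Proposition 4. ∎
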